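\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\begin{document}

\title{\textbf{Hadamard quantum broadcast channels with classical feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Das, and Wilde determined three capacity regions of a Hadamard broadcast channel. We study how far these regions grow, in finite dimensions, when the receivers can send classical feedback to the sender. For generalized dephasing channels, we determine the classical capacity region with feedback from both receivers: it is given by the known formula, with a quantum system in place of the classical auxiliary variable. Feedback scales this region by at most a factor of two, and an explicit family of channels approaches that factor. For every Hadamard broadcast channel, we determine the feedback region for generating entanglement with the stronger receiver while sending bits to the weaker one. In an example with input dimension $d$, the weaker receiver's capacity rises from less than one bit to exactly $\frac12\log d$. Finally, when the stronger receiver shares entanglement with the sender, his feedback alone turns every rate pair $(R_B,R_C)$ achievable without feedback into $(R_B+R_C,R_C)$. In particular, the channel $\ket{x}\mapsto\ket{x}\ket{x}$ then carries an independent message to each receiver at full rate. The feedback regions for two classical messages remain open for general Hadamard channels.
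\end{abstract}

\section{Introduction}

Feedback can enlarge the capacity region of a classical broadcast channel \cite{D80,OL84}, but El Gamal proved that it cannot do so if the channel is physically degraded \cite{EG78}. In particular, feedback is useless whenever one receiver sees the input without noise.

The study of quantum broadcast channels began with \cite{YHD11,DHL10}. Wang, Das, and Wilde \cite{WDW17} proposed Hadamard broadcast channels as a quantum counterpart of the degraded ones. Here an isometry takes Alice's input to Bob and Charlie, and Bob can reproduce Charlie's output by measuring his own and preparing a state. The measurement outcome serves as a classical auxiliary variable in the converse proofs, which gives single-letter formulas for the classical, classical--quantum, and partially entanglement-assisted capacity regions. One might expect these formulas to survive feedback, both because of El Gamal's theorem and because Charlie's channel is entanglement-breaking, so that his own feedback cannot raise its capacity \cite{BN05}.

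On the other hand, classical feedback raises the capacity of certain point-to-point quantum channels by helping to generate entanglement \cite{BDSS06,SS09}. Ref.~\cite{DQSW19} bounds that capacity by the output entropy, and Ref.~\cite{LP25} gives an achievable feedback region for quantum multiple access channels. The optimal rate of entanglement generation with a classical helper in the environment was found in \cite{SVW05}. None of these works determines a feedback capacity region of a broadcast channel.

In this paper, we show that feedback can enlarge all three regions of \cite{WDW17}, and we quantify the gain.
\begin{enumerate}
\item For a generalized dephasing channel, Bob receives a classical input $X$ without noise. With feedback from both receivers, we prove that its classical capacity region is
\[
R_B\le H(X|F),\qquad R_C\le I(F;C),
\]
where $F$ ranges over \emph{quantum} systems (Theorem~\ref{thm:CC}). The same formula with classical $F$ is the region without feedback. The largest possible gain over this class of channels is a factor of two, in the sense of a supremum (Theorem~\ref{thm:two}).
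\item For every Hadamard broadcast channel with feedback from both receivers, the region for generating entanglement with Bob while sending bits to Charlie is $Q_B\le H(A|F)$, $R_C\le I(F;C)$ (Theorem~\ref{thm:CQ}). The endpoint $R_C=0$ is the rate from \cite{SVW05}. At the other endpoint, Charlie always obtains at least half of his entanglement-assisted capacity. The constant one half is optimal, and his gain can be unbounded (Theorem~\ref{thm:MUB}).
\item For every Hadamard broadcast channel in which Bob shares entanglement with Alice, feedback from Bob alone lets him add Charlie's entire rate to his own (Theorem~\ref{thm:EA-ach}). The protocol is optimal for dephasing channels that give Charlie a deterministic function of $X$ (Theorem~\ref{thm:EA}).
\end{enumerate}

The converse for the first two results applies the monotone of \cite{DQSW19} to the two receivers jointly. The matching protocol recycles the entanglement used by an assisted code \cite{HDW08} through entanglement combing \cite{HOW07,YE09,DH10}. The resulting optimization is a quantum information bottleneck \cite{DHW19}, whose pure-state version also arises in static trade-off problems \cite{W26}. It is known that a quantum auxiliary system can outperform all classical ones \cite{BG14}; Theorem~\ref{thm:two} shows that here the advantage can be as large as the single-receiver capacities permit. The third result uses a different protocol. It draws on super-dense coding \cite{BW92}, coherent communication \cite{H04}, and the classical idea of making one symbol useful to two receivers with different side information \cite{GT09}.

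Section~\ref{sec:model} describes the channels and the feedback model. Sections~\ref{sec:CC}, \ref{sec:CQ}, and \ref{sec:EA} treat the three tasks in turn, and Section~\ref{sec:end} lists what remains open. We follow the notation of \cite{W17}. All systems are finite-dimensional, and logarithms are base two.

\section{Hadamard broadcast channels and feedback}\label{sec:model}

A Hadamard broadcast channel \cite{WDW17} is an isometry
\begin{equation}
V=\sum_x\ket{x}_B\ket{\psi^x}_C\langle\phi^x|_A,
\end{equation}
where the $\ket{x}$ are orthonormal, the $\ket{\psi^x}$ are unit vectors, and $\sum_x\proj{\phi^x}=I_A$. We write $d=\dim A$, and we denote the two reduced channels by $\mathcal N_B$ and $\mathcal N_C$. We assume throughout that $\mathcal N_C$ is not constant, because otherwise Charlie receives nothing and Bob's channel is noiseless.

The channel $\mathcal N_C$ is entanglement-breaking. It can be simulated by measuring $B$ in the basis $\{\ket x\}$, with outcome $Y$, and preparing $\psi^Y$. If $R$ purifies the input, then $RC$ is separable, and so
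\begin{equation}\label{eq:BA}
H(B)=H(RC)\ge H(R)=H(A).
\end{equation}
We call $V$ a (generalized) \emph{dephasing} broadcast channel if the vectors $\ket{\phi^x}=\ket{x}_A$ form an orthonormal basis. In that case $X$ denotes the input measured in this basis.

We recall the three regions without feedback \cite{WDW17}. In each of them Charlie's rate is bounded by $R_C\le I(W;C)$, with $W$ classical. Bob's rate is bounded by
\begin{align}
R_B&\le I(Z;B|W) &&\text{(classical)},\label{eq:old1}\\
Q_B&\le H(B|W)-H(C|W) &&\text{(classical--quantum)},\label{eq:old2}\\
R_B&\le I(R;B|W) &&\text{(partially entanglement-assisted)}.\label{eq:old3}
\end{align}
The union is over pure-state ensembles $\{p(w,z),\varphi^z_A\}$ in the first case and $\{p(w),\varphi^w_{RA}\}$ in the others. For a dephasing channel, $I(Z;B|W)\le H(B|W)\le H(X|W)$, with equality for basis inputs. Its classical region is therefore
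\begin{equation}\label{eq:old-deph}
R_B\le H(X|W),\qquad R_C\le I(W;C).
\end{equation}

In a \emph{feedback protocol}, Alice has independent uniform messages $M_1$ for Bob and $M_2$ for Charlie, taking $M_B$ and $M_C$ values. The three parties have quantum memories, initially in a product state. Before each of the $n$ channel uses, and after the last one, each receiver applies an instrument to his memory and sends its classical outcome to Alice. The outcome alphabets are finite but unrestricted in size. Alice produces each input by an operation that may depend on the messages and on all feedback so far. She has no forward side channel, and neither receiver hears the other's feedback.

At the end, the receivers output estimates $M_1'$ and $M_2'$, and Alice and Bob output systems $R$ and $\widehat R$ of dimension $K_B$. The protocol is an $(n,M_B,M_C,K_B,\varepsilon)$ \emph{feedback code} if the final state is within trace distance $\varepsilon$ of
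\begin{equation}
\overline\Phi_{M_1M_1'}\otimes\overline\Phi_{M_2M_2'}\otimes\Phi_{R\widehat R},
\end{equation}
where $\overline\Phi$ is maximally correlated and $\Phi$ is maximally entangled. A nonnegative triple $(R_B,R_C,Q_B)$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, there is such a code with $\frac1n(\log M_B,\log M_C,\log K_B)$ at least $(R_B-\delta,R_C-\delta,Q_B-\delta)$. The achievable set is closed.

\section{Classical capacity region of a dephasing broadcast channel with feedback}\label{sec:CC}

\subsection{Definition of the classical capacity region with feedback}

This region consists of the pairs $(R_B,R_C)$ for which $(R_B,R_C,0)$ is achievable. We carry the rate $Q_B$ through the arguments below, so that they also apply in Section~\ref{sec:CQ}.

\subsection{Achievable rate region}

We use two known coding theorems.
\begin{description}
\item[Assisted coding] \cite{HDW08}, \cite[Section~21.4]{W17}. Fix a channel from $A'$ to $C$, a pure state $\varphi_{FA'}$, and a rate below $I(F;C)$. There are codes of this rate with vanishing maximal error that use the shared state $\varphi^{\otimes n}$ and encode by unitaries $U_m$ on $A'^n$. These satisfy $U_m\ket{\varphi}^{\otimes n}=\widetilde U_m\ket{\varphi}^{\otimes n}$ for some unitaries $\widetilde U_m$ on $F^n$.
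\item[Privacy amplification] \cite{DW05,RK05}. Fix a classical--quantum state $\rho_{XF}$ and $0\le r<H(X|F)$. There are functions $h$ of $X^n$ with $\lfloor2^{nr}\rfloor$ values such that the trace distance between the state of $h(X^n)F^n$ and the product of the uniform distribution with $\rho_F^{\otimes n}$ vanishes.
\end{description}

For a state $\sigma$, let $\kappa_r(\sigma)$ be the maximum of $\Tr P\sigma$ over projectors $P$ of rank at most $r$. It is invariant under isometries, and its values on two states differ by at most their trace distance. Moreover,
\begin{align}
\kappa_{2^{ng}}(\sigma^{\otimes n})&\to0 &&\text{if }g<H(\sigma),\label{eq:k1}\\
\kappa_r(\sigma_{CF})&\le\kappa_r(\sigma_F)&&\text{if $\sigma_{CF}$ is separable},\label{eq:k2}\\
\textstyle\sum_s q_s\kappa_r(\sigma^s)&\le\kappa_{rM}(\sigma)&&\text{if }\sigma=\textstyle\sum_{s=1}^Mq_s\sigma^s.\label{eq:k3}
\end{align}
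The first statement is the strong converse for Schumacher compression. The second is the majorization criterion of \cite{NK01}. The third follows by projecting onto the span of the $M$ optimal subspaces.

The next lemma is a one-shot form of entanglement combing \cite{HOW07,YE09,DH10}. We include a proof because we need the receivers to act without knowing the state.

\begin{lemma}\label{lem:comb}
Suppose that Alice, Bob, and Charlie share a pure state $\xi_{GB'C'}$ known to Alice. For positive integers $K_B,K_C$ and real $t\ge1$, put
\begin{equation}
\eta=\kappa_{tK_B}(\xi_{B'})+\kappa_{tK_C}(\xi_{C'})+\kappa_{tK_BK_C}(\xi_{B'C'}),\qquad
\gamma=\sqrt{3/t}+2\sqrt\eta+\eta.
\end{equation}
One round of feedback produces maximally entangled states of rank $K_B$ between Alice and Bob and of rank $K_C$ between Alice and Charlie, with joint error at most $\sqrt{2\gamma}$. The receivers' instruments do not depend on $\xi$.
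\end{lemma}

\begin{proof}
A receiver with target rank $K$ embeds his system in dimension $D\ge\max\{K,2\}$, with $D$ a power of two. Let $P:\mathbb C^D\to\mathbb C^K$ keep the first $K$ coordinates, and let $L_U=\sqrt{D/K}\,PU$, where $U$ is uniform over a finite unitary two-design $\mathcal U$. He applies the instrument with Kraus operators $L_U/\sqrt{|\mathcal U|}$ and reports $U$. With $\mathbb S$ denoting a swap,
\begin{equation}\label{eq:twirl}
\E\,(L_U^\dagger)^{\otimes2}\,\mathbb S\,L_U^{\otimes2}=\alpha I+\beta\mathbb S,\qquad
\alpha=\frac{D(D-K)}{K(D^2-1)}\le\frac1K,\quad \beta=\frac{D(KD-1)}{K(D^2-1)}\le1.
\end{equation}
Let $\mathcal T$ be conjugation by $L_U\otimes L_{U'}$, with independent uniform $U,U'$ for the two receivers. Then $\E\mathcal T(\sigma)=(\Tr\sigma)\pi$, where $\pi$ is maximally mixed in dimension $K_BK_C$.

Let $\Pi_{B'}$, $\Pi_{C'}$, and $\Pi_G$ project onto the eigenvalues of the respective marginals of $\xi$ that are at most $1/(tK_B)$, $1/(tK_C)$, and $1/(tK_BK_C)$. Put $\ket{\xi'}=\Pi_G\Pi_{B'}\Pi_{C'}\ket\xi$ and $\sigma=\xi'_{B'C'}$. The projectors commute, and $\xi_G$ has the same nonzero spectrum as $\xi_{B'C'}$, so $\|\ket\xi-\ket{\xi'}\|^2\le\eta$. Each single-party marginal of $\xi'$ is dominated by the corresponding projected marginal of $\xi$. Hence the three thresholds bound $\Tr\sigma_{B'}^2$, $\Tr\sigma_{C'}^2$, and $\Tr\sigma^2=\Tr(\xi'_G)^2$. By \eqref{eq:twirl},
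\begin{equation}
\E\|\mathcal T(\sigma)-(\Tr\sigma)\pi\|_2^2\le\frac{\Tr\sigma_{B'}^2}{K_C}+\frac{\Tr\sigma_{C'}^2}{K_B}+\Tr\sigma^2\le\frac3{tK_BK_C}.
\end{equation}
The expected trace norm is thus at most $\sqrt{3/t}$. Also $\E\|\mathcal T(\xi_{B'C'}-\sigma)\|_1\le\|\xi_{B'C'}-\sigma\|_1\le2\sqrt\eta$ and $1-\Tr\sigma\le\eta$. Together these give $\E\|\mathcal T(\xi_{B'C'})-\pi\|_1\le\gamma$.

After normalization, the receivers' state is within $2\gamma$ of $\pi$ in trace norm, on average over the actual outcomes. For each outcome Alice holds a purification of this state. By Uhlmann's theorem and concavity of the square root, she can convert it to the desired purification of $\pi$ with average error at most $\sqrt{2\gamma}$.
\end{proof}

\begin{theorem}\label{thm:ach}
Let $V$ be a Hadamard broadcast channel and $\rho_{FA}$ a state. Suppose either that $R_B=0$, or that $V$ is dephasing and $\rho_{FA}=\sum_xp(x)\rho_F^x\otimes\proj x_A$. Then a nonnegative triple $(R_B,R_C,Q_B)$ is achievable with feedback from both receivers if
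\begin{equation}\label{eq:region}
R_B+Q_B\le H(A|F),\qquad R_C\le I(F;C).
\end{equation}
\end{theorem}

\begin{proof}
By mixing in a maximally mixed input with small probability, flagged in $F$, we may assume $H(A|F)>0$. By appending an independent maximally mixed qubit to $F$, we may assume $H(F)\ge1$. It suffices to treat $R_B+Q_B<H(A|F)$, with $R_C<I(F;C)$ or $R_C=0$. Fix $\delta\in(0,\frac12)$ with $R_B+Q_B+\delta<H(A|F)$, and let $\varphi_{GFA}$ purify $\rho_{FA}$. We first describe one block of $n$ uses, assuming that Alice and Charlie have a stock of ebits.

\emph{Preparation.} Charlie prepares $\varphi^{\otimes n}$, compresses $G^nA^n$, and teleports it to Alice. This uses feedback and $\lceil n(H(F)+\delta)\rceil$ ebits.

\emph{Encoding.} Let $\{U_m\}$ be an assisted code of rate $R_C$ for the channel $\Tr_G\otimes\,\mathcal N_C$. If $R_B>0$, let $h$ be a privacy amplification function of rate $R_B$. Let $q_s$ be the probability that a measurement of $h(x^n)$ on $\varphi^{\otimes n}$ gives $s$, and let $\varphi^s$ be the resulting pure state. If $R_B=0$, let $s$ take one value, with $\varphi^s=\varphi^{\otimes n}$. In both cases,
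\begin{equation}\label{eq:avg}
\sum_sq_s\varphi^s_{F^nA^n}=\rho_{FA}^{\otimes n},\qquad
\sum_sq_s\|\varphi^s_{F^n}-\rho_F^{\otimes n}\|_1\to0.
\end{equation}
As in Marton coding \cite{M79}, the bin index $s$ is Bob's message. Because $q$ approaches the uniform distribution, we may average errors with respect to $q$. Uhlmann's theorem gives unitaries $U'_s$ on $G^nA^n$ that map $\varphi^{\otimes n}$ to $\varphi^s$ with vanishing average error. To send $s$ to Bob and $m$ to Charlie, Alice applies $U'_sU_m$ and transmits $A^n$. Up to vanishing average error, the result is
\begin{equation}
\ket{\xi^{s,m}}=\widetilde U_mV^{\otimes n}\ket{\varphi^s}.
\end{equation}

\emph{Decoding.} Bob reads $s$ from $B^n$ without disturbing $\xi^{s,m}$. By \eqref{eq:avg}, Charlie's state averaged over $s$ is exactly his state in the assisted code. He therefore decodes $m$ with vanishing error. By the gentle measurement lemma, the state remains close to $\xi^{s,m}$ on average.

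\emph{Recycling.} The parties apply Lemma~\ref{lem:comb} with $B'=B^n$, $C'=C^nF^n$, and
\[
t=2^{n\delta},\qquad \log K_B=\lfloor nQ_B\rfloor,\qquad \log K_C=\lfloor n(H(F)-2\delta)\rfloor.
\]
All three terms of $\eta$ vanish on average. For the first, this follows from \eqref{eq:avg}, \eqref{eq:k3}, and \eqref{eq:k1}, since $R_B+Q_B+\delta<H(A)\le H(B)$ by \eqref{eq:BA}. For the second, the state of $C^nF^n$ is separable, so \eqref{eq:k2} bounds the term by $\kappa_{2^{n(H(F)-\delta)}}(\varphi^s_{F^n})$. This vanishes on average by \eqref{eq:avg} and \eqref{eq:k1}. For the third, the state of $B^nC^nF^n$ is an isometric image of $\varphi^s_{F^nA^n}$. We again use \eqref{eq:k3} and \eqref{eq:k1}, since $R_B+Q_B+H(F)-\delta<H(AF)$.

\emph{Repetition.} A block delivers both messages and Bob's ebits, and it returns all but $3n\delta+2$ of the ebits that it consumes. Thus $L$ blocks need an initial stock of $n(H(F)+3\delta L)+O(L)$ ebits. Alice generates these by sending halves of maximally entangled states and applying Lemma~\ref{lem:comb} with $K_B=1$. By \eqref{eq:k1}, this works at the positive rate $e_0=\frac12\min\{\log d,H(\mathcal N_C(I/d))\}$. The overall rates are therefore divided by $1+(H(F)/L+3\delta)/e_0+o(1)$. For fixed $L$, the errors of the blocks add and vanish as $n\to\infty$. Taking $L$ large and $\delta$ small completes the proof.
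\end{proof}

\subsection{Classical capacity of a dephasing broadcast channel with feedback}

\begin{lemma}\label{lem:conv}
For every Hadamard broadcast channel, each triple achievable with feedback lies in the closure of the union of the regions \eqref{eq:region} over all states $\rho_{FA}$.
\end{lemma}

\begin{proof}
Consider an $(n,M_B,M_C,K_B,\varepsilon)$ feedback code. Purify the initial states and dilate all local operations, with each party keeping the added systems. Every feedback outcome then has a single Kraus operator. Let $T$ record all feedback so far. Conditioned on $M_1M_2T$, the memories $\tilde A\tilde B\tilde C$ are in a pure state. Following \cite{DQSW19}, we track
\begin{align}
\Delta&\equiv I(M_1;\tilde B\tilde CT|M_2)+H(\tilde B\tilde C|M_1M_2T)\label{eq:pot1}\\
&=I(M_1;T|M_2)+H(\tilde B\tilde C|M_2T).\label{eq:pot2}
\end{align}
Initially $\Delta=0$, and Alice's operations leave it unchanged. A round of feedback is a channel on $\tilde B\tilde CT$, so it cannot increase the first term of \eqref{eq:pot1}. The second term equals $H(\tilde A|M_1M_2T)$, which cannot increase when a new outcome is added to $T$.

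Let $F_i=M_2T\tilde C$, evaluated just before the $i$th channel use. By \eqref{eq:pot2}, this use changes $\Delta$ by
\begin{equation}\label{eq:incr}
H(B_iC_i|\tilde BF_i)=H(A_i|\tilde BF_i)\le H(A_i|F_i).
\end{equation}
The equality holds because $V$ is an isometry, and the inequality is strong subadditivity. Hence the final value of $\Delta$, which is nonnegative, is at most $\sum_iH(A_i|F_i)$.

At the end of the protocol, data processing and Fano's inequality show that the first term of \eqref{eq:pot1} is at least $(1-\varepsilon)\log M_B-1$. The second satisfies
\begin{equation}
H(\tilde B\tilde C|M_1M_2T)\ge I(R\rangle\tilde B\tilde CM_1M_2T)\ge I(R\rangle\widehat R)\ge(1-2\varepsilon)\log K_B-2.
\end{equation}
The first inequality holds because entropy conditioned on classical systems is nonnegative. The second is data processing, and the third is the continuity bound of \cite{W16}.

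For Charlie's rate we track $I(M_2;\tilde C)$. It starts at zero and can increase only at a channel use, where it grows by $I(M_2;C_i|\tilde C)\le I(F_i;C_i)$. Its final value is at least $(1-\varepsilon)\log M_C-1$.

Now let $J$ be uniform on $\{1,\dots,n\}$, and put $A=A_J$ and $F=JF_J$. Then $H(A|F)\ge0$ and
\begin{align}
(1-2\varepsilon)\log(M_BK_B)&\le nH(A|F)+3,\\
(1-\varepsilon)\log M_C&\le nI(F;C)+1.
\end{align}
Dividing by $n$ and letting $n\to\infty$ and $\varepsilon\to0$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:CC}
With feedback from both receivers, the classical capacity region of a dephasing broadcast channel is the closure of the set of nonnegative pairs satisfying
\begin{equation}
R_B\le H(X|F),\qquad R_C\le I(F;C)
\end{equation}
for some state $\sum_xp(x)\proj x_X\otimes\rho^x_F\otimes\psi^x_C$, where $F$ has arbitrary finite dimension.
\end{theorem}

\begin{proof}
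Achievability is Theorem~\ref{thm:ach} with $Q_B=0$. For the converse, apply Lemma~\ref{lem:conv} and dephase $A$. Dephasing leaves the state of $FC$ unchanged and does not decrease $H(A|F)$.
\end{proof}

\begin{remark}
Feedback from Charlie alone does not enlarge \eqref{eq:old-deph}. If Bob sends nothing, he may postpone his operations, so that $\tilde B=B^{i-1}$. Put $W_i=Y^{i-1}M_2T$, in the manner of \cite{WDW17}. Then $H(A_i|\tilde BF_i)\le H(X_i|W_i)$. Charlie's memory is in a pure state determined by $W_i$, so $I(F_i;C_i)\le I(W_i;C_i)$. This argument fails when Bob sends feedback, because his instrument need not commute with the measurement of $Y$.
\end{remark}

\subsection{Size of the gain}

Let $\chi=\max_pH(\sum_xp(x)\psi^x)$. Every pair in Theorem~\ref{thm:CC} has $R_B\le\log d$ and $R_C\le\chi$, because $CF$ is separable. The points $(\log d,0)$ and $(0,\chi)$ are achievable without feedback, so any gain lies between these endpoints. We first show that there is one for many channels, including every qubit dephasing channel with $0<|\langle\psi^0|\psi^1\rangle|<1$. The proof is a logarithmic singularity argument of the kind used in \cite{S21}.

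\begin{proposition}
Suppose that the states $\psi^x$ of a dephasing broadcast channel are linearly independent and not pairwise orthogonal. Then $\chi<\log d$, and feedback strictly increases the maximum of $\lambda R_B+R_C$ for every $\lambda\in(\chi/\log d,1)$.
\end{proposition}

\begin{proof}
A mixture of $d$ pure states has entropy $\log d$ only if they are orthonormal, so $\chi<\log d$. By Carath\'eodory's theorem and compactness, some finite $W$ maximizes $\lambda H(X|W)+I(W;C)$. It has $H(X|W)>0$, since otherwise the maximum would be at most $\chi<\lambda\log d$.

Choose a value $w_0$ of positive probability for which $p(x|w_0)$ is not a point mass, and signs $s_x=\pm1$ that are not constant on its support. Let $F=WF'$, where the qubit $F'$ is in the state $\sqrt{1-\epsilon}\ket0+s_x\sqrt\epsilon\ket1$ if $W=w_0$, and in the state $\ket0$ otherwise. Replacing $W$ by $F$ changes the objective by
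\begin{equation}
p(w_0)\big[(1-\lambda)H(F')-H(CF')+H(C)\big],
\end{equation}
with the entropies evaluated given $W=w_0$. The smaller eigenvalue of the state of $F'$ is $\Theta(\epsilon)$, so $H(F')=\Theta(\epsilon\log(1/\epsilon))$. The nonzero spectrum of $CF'$ is that of the weighted Gram matrix of its ensemble. This matrix is positive definite at $\epsilon=0$, and its entries change by $O(\epsilon)$. Hence $H(CF')-H(C)=O(\epsilon)$, and the change is positive for small $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:two}
For every dephasing broadcast channel, the classical capacity region with feedback is contained in the region without feedback scaled by two. No smaller constant works for all such channels. Specifically, for $q\ge2$ put $\ell=q^q$ and
\begin{equation}
\ket{\psi^x}=\frac1{\sqrt\ell}\sum_{j=1}^\ell\ket j\ket{x_j},\qquad x\in\{1,\dots,q\}^\ell,
\end{equation}
so that $d=q^\ell$. Without feedback, every achievable pair satisfies
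\begin{equation}\label{eq:triangle}
\frac{R_B}{\log d}+\frac{R_C}{\log\ell}\le1+O\big((\log q)^{-1/3}\big).
\end{equation}
With feedback, $(1-5/q)(\log d,\log\ell)$ is achievable for $q\ge5$.
\end{theorem}

\begin{proof}
Time sharing achieves $\frac12(\log d,\chi)$ without feedback, which proves the first statement.

To prove \eqref{eq:triangle}, fix $\delta\in(0,1)$ and any distribution of $X$, and let $\rho=\E\psi^X$. Let $P$ project onto the eigenvalues of $\rho$ that are at least $1/\ell$. Then $P$ has rank at most $\ell$, and $H(\rho)\ge(1-\Tr P\rho)\log\ell$. The unit ball in the range of $P$ has a $\delta$-net of size at most $(3/\delta)^{2\ell}$. For each $x$, choose $v=v(x)$ in this net with $|\langle v|\psi^x\rangle|\ge\|P\ket{\psi^x}\|-\delta$.

The set $S(v)=\{(j,a):|v_{j,a}|\ge\delta/\sqrt\ell\}$ has at most $\ell/\delta^2$ elements. Let $\tau(x)$ be the fraction of indices $j$ with $(j,x_j)\in S(v(x))$. The Cauchy--Schwarz inequality gives $|\langle v|\psi^x\rangle|\le\sqrt{\tau(x)}+\delta$. Hence $\tau(x)\ge\|P\ket{\psi^x}\|^2-4\delta$, and so
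\begin{equation}
1-\E\tau(X)\le\frac{H(\rho)}{\log\ell}+4\delta.
\end{equation}
We can specify $x$ by giving $v(x)$, then the subset of $S(v(x))$ consisting of pairs $(j,x_j)$, and then the remaining $(1-\tau(x))\ell$ symbols. Therefore
\begin{equation}
\frac{H(X)}{\ell\log q}\le\frac{H(\rho)}{\log\ell}+4\delta+\frac{2\log(3/\delta)+\delta^{-2}}{\log q}.
\end{equation}
Apply this to each conditional distribution $p(x|w)$ and average. Since $H(C|W)+I(W;C)\le\log(\ell q)=(1+1/q)\log\ell$, the choice $\delta=\frac12(\log q)^{-1/3}$ and \eqref{eq:old-deph} give \eqref{eq:triangle}.

For the achievable pair, let $X$ be uniform and let $F$ consist of $k=\ell/q$ copies of $\psi^X$. Write $H_j$ for the entropy of $\E(\psi^X)^{\otimes j}$. Then
\begin{equation}
H(X|F)=\log d-H_k,\qquad I(F;C)=H_1-(H_{k+1}-H_k).
\end{equation}
The state of $F$ lies in the symmetric subspace, so
\begin{equation}
H_k\le\log\binom{\ell q+k-1}{k}\le k\log\big(e(1+q^2)\big)\le4k\log q=\frac4q\log d.
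\end{equation}
By strong subadditivity and permutation symmetry, the increments $H_{j+1}-H_j$ are nonincreasing. Thus $H_{k+1}-H_k\le H_k/k\le(4/q)\log\ell$. Finally, the nonzero eigenvalues of $\E\psi^X$ are $1/q$, once, and $1/(\ell q)$, with multiplicity $\ell(q-1)$. Hence $H_1\ge(1-1/q)\log\ell$, and Theorem~\ref{thm:CC} gives the claimed pair.
\end{proof}

\section{Classical--quantum capacity of a Hadamard broadcast channel with feedback}\label{sec:CQ}

\subsection{Definition of the classical--quantum capacity region with feedback}

This region consists of the pairs $(Q_B,R_C)$ for which $(0,R_C,Q_B)$ is achievable. As in the definition in \cite{WDW17}, the quantum task is entanglement generation. We make no claim about transmitting an unknown quantum state, which can be a harder task in the presence of feedback.

\subsection{Classical--quantum capacity region with feedback}

\begin{theorem}\label{thm:CQ}
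With feedback from both receivers, the classical--quantum capacity region of a Hadamard broadcast channel is the closure of the set of nonnegative pairs satisfying
\begin{equation}
Q_B\le H(A|F),\qquad R_C\le I(F;C)
\end{equation}
for some state $\rho_{FA}$, where $F$ has arbitrary finite dimension.
\end{theorem}

\begin{proof}
Set $R_B=0$ in Theorem~\ref{thm:ach} and Lemma~\ref{lem:conv}.
\end{proof}

The system $F$ may now be entangled with the input, provided that $H(A|F)\ge0$. This allows Charlie's largest rate to increase as well. Let $C_E(\mathcal N_C)=\max_{\varphi_{RA}}I(R;C)$ denote his entanglement-assisted capacity.

\begin{theorem}\label{thm:MUB}
For every Hadamard broadcast channel with feedback from both receivers, Charlie's largest rate lies between $\frac12C_E(\mathcal N_C)$ and $C_E(\mathcal N_C)$. For each prime $d$, there is a channel with input dimension $d$ that attains the lower bound and has the following properties. Without feedback, $Q_B=0$, and $R_C<1$ in all three tasks. With feedback, its classical--quantum region is
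\begin{equation}\label{eq:mub}
Q_B+2R_C\le\log d.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows by purifying $\rho_{FA}$. For the lower bound, start from an optimal $\varphi_{RA}$. Let $F$ contain $R$ with probability $p\le\frac12$ and an erasure flag otherwise. Then
\begin{equation}\label{eq:erase}
H(A|F)=(1-2p)H(A),\qquad I(F;C)=pI(R;C),
\end{equation}
and we take $p=\frac12$.

For the example, take $d+1$ mutually unbiased bases $\{e^\theta_j\}_j$. Put $x=(\theta,j)$, $\ket{\phi^x}=\ket{e_j^\theta}/\sqrt{d+1}$, and $\ket{\psi^x}=\ket x$. The two reduced channels are the same measurement, so \eqref{eq:old2} gives $Q_B=0$. Every input state $\sigma$ satisfies $\sum_{\theta,j}\langle e^\theta_j|\sigma|e_j^\theta\rangle^2=1+\Tr\sigma^2\le2$ (see \cite{S93}). Every output entropy therefore lies between $\log\frac{(d+1)^2}2$ and $\log(d(d+1))$, and so $I(W;C)<1$.

With feedback, a maximally entangled input has $I(R;C)=\log d=C_E(\mathcal N_C)$, so \eqref{eq:erase} achieves \eqref{eq:mub}. For the converse, let $X_\theta$ be the outcome of measuring $A$ in basis $\theta$. The basis label is uniform and independent of $F$, so $I(F;C)$ is the average of $I(F;X_\theta)$. For $\theta\ne\theta'$, the uncertainty relation of \cite{BCCRR10} states that
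\begin{equation}
H(X_\theta|F)+H(X_{\theta'}|F)\ge\log d+H(A|F).
\end{equation}
Averaging over such pairs gives $2I(F;C)+H(A|F)\le\log d$.
\end{proof}

\section{Partially entanglement-assisted classical capacity region with feedback}\label{sec:EA}

\subsection{Definition of the partially entanglement-assisted region with feedback}

We now take $K_B=1$ and allow Alice and Bob to begin with any shared state that is independent of the messages. Charlie begins with no shared entanglement. The region consists of the pairs $(R_B,R_C)$ achievable with such codes.

\subsection{Achievable rate region for a Hadamard broadcast channel}

The protocol maintains an entangled state between the two receivers. For $a,b\in\mathbb Z_N$ and $\omega=e^{2\pi i/N}$, let
\begin{equation}
\ket{\Phi^{a,b}}=\frac1{\sqrt N}\sum_{f\in\mathbb Z_N}\omega^{bf}\ket f_{J_B}\ket{f+a}_{J_C}.
\end{equation}
If Bob applies the Fourier transform $\ket f\mapsto N^{-1/2}\sum_j\omega^{fj}\ket j$ and Charlie applies its inverse, then
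\begin{equation}\label{eq:fourier}
\ket{\Phi^{a,b}}\mapsto\omega^{-ab}\ket{\Phi^{b,-a}}.
\end{equation}
They can thus turn the phase into the offset without learning either.

Consider first the copying channel $\ket x\mapsto\ket x\ket x$, with $N=d$. Let $u$ and $c$ be the current symbols for Bob and Charlie, and let $u'$ and $c'$ be the next ones. Put $a=u-c$ and $a'=u'-c'$. Suppose that the receivers hold $\Phi^{a,b}$, with $b$ known to Alice. Bob coherently copies $J_B$ and teleports the copy to her. She applies
\begin{equation}\label{eq:alice}
\ket f\mapsto\omega^{(a'-b)f}\ket{f+u}
\end{equation}
and sends the result through the channel, so that both receivers obtain $f+u$. Bob subtracts his $f$ and reads $u$. Charlie subtracts his $f+a$ and reads $c$. They are left with $\Phi^{a,a'}$, which \eqref{eq:fourier} converts to $\Phi^{a',-a}$, as the next round requires.

To start the process, Alice sends $d^{-1/2}\sum_f\omega^{af}\ket f$ and the receivers apply \eqref{eq:fourier}. In this way $L+1$ uses deliver $L$ independent symbols to each receiver with no error. For a general Hadamard channel, we run this protocol on the cloud centers of a superposition code.

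\begin{theorem}\label{thm:EA-ach}
For every Hadamard broadcast channel and pure-state ensemble $\{p(w),\varphi^w_{RA}\}$, a nonnegative pair $(R_B,R_C)$ is achievable for partially entanglement-assisted communication, with feedback from Bob alone, if
\begin{equation}
R_B\le I(R;B|W)+I(W;B),\qquad R_C\le I(W;C).
\end{equation}
In particular, if $(R_B,R_C)$ is achievable for this task without feedback, then $(R_B+R_C,R_C)$ is achievable with feedback, and feedback strictly enlarges the region.
\end{theorem}

\begin{proof}
If $I(W;C)=0$, the first claim holds because $I(WR;B)$ is at most the entanglement-assisted capacity of $\mathcal N_B$. Otherwise, by continuity, take $p$ rational and fix $0<\delta<I(W;C)$. Put
\[
N=2^{\lfloor n(I(W;B)-\delta)\rfloor},\qquad M=2^{\lfloor n(I(W;C)-\delta)\rfloor}.
\]
Since $I(W;B)\ge I(W;C)$, the group $\mathbb Z_N$ has a subgroup $S$ of order $M$.

\emph{The codes.} Fix a sequence $w^n$ of type $p$, and let Alice and Bob share $\varphi^{w^n}=\bigotimes_i\varphi^{w_i}_{RA}$. Apply assisted coding for $\mathcal N_B$ separately to the positions of each letter. This gives an inner code $\{U_v\}$ of rate at least $I(R;B|W)-\delta$, whose input marginal on $A^n$ does not depend on $v$.

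For each $t\in\mathbb Z_N$, choose an independent uniform permutation $\sigma_t$ of the $n$ positions. Put $\ket{\xi_t}=\sigma_tU_v\ket{\varphi^{w^n}}$, with $\sigma_t$ acting on $A^n$. The marginals on $A^n$ form a random constant-composition code. The packing lemma \cite{W17} applies to it, because the uniform distribution on the type class is at most $(n+1)^{|W|}p^{\otimes n}$. We can therefore fix the permutations so that the following decoders have error at most $\varepsilon_n\to0$, on average over $t\in\mathbb Z_N$. Bob has a POVM $\{\Lambda_t\}$ on $B^n$ that identifies $t$. For each coset of $S$, Charlie has a POVM $\{\Gamma_t\}$ on $C^n$ that identifies $t$ within that coset.

\emph{One block.} Bob's message is $(u,v)$ with $u\in\mathbb Z_N$, and Charlie's is $c\in S$. Define $a$ and $a'$ as above, with $a'=0$ in the last block, and suppose that the receivers hold $\Phi^{a,b}$. Bob teleports a coherent copy $J_A$ of $J_B$ to Alice. She applies \eqref{eq:alice} to $J_A$, applies $U_v$, and then applies $\sigma_t$ controlled on $J_A=t$. The state is now
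\begin{equation}\label{eq:cloud}
\frac1{\sqrt N}\sum_t\omega^{a'(t-u)}\ket t_{J_A}\ket{t-u}_{J_B}\ket{t-c}_{J_C}\ket{\xi_t}.
\end{equation}
Next she erases $J_A$. Let $\{P_t\}$ be a projective dilation of the POVM $\{(\mathcal N_B^{\dagger})^{\otimes n}(\Lambda_t)\}$, acting on $A^n$ and a fresh ancilla. She applies the unitary that subtracts $t$ from $J_A$ on the range of $P_t$. The ideal result is \eqref{eq:cloud} with $J_A$ reset to zero and the ancilla unchanged. The register $J_B$ makes different branches orthogonal, so the overlap with this ideal vector equals Bob's average success probability, which is at least $1-\varepsilon_n$. She then transmits $A^n$.

Bob and Charlie measure, respectively,
\begin{equation}
\Big\{\sum_f\proj f_{J_B}\otimes\Lambda_{f+\hat u}\Big\}_{\hat u\in\mathbb Z_N},\qquad
\Big\{\sum_g\proj g_{J_C}\otimes\Gamma_{g+\hat c}\Big\}_{\hat c\in S}.
\end{equation}
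On the ideal state, each obtains his message $u$ or $c$ with probability at least $1-\varepsilon_n$, so both measurements are gentle. Bob applies $\sigma_{f+u}^{-1}$ to $B^n$ controlled on $J_B=f$, and Charlie applies $\sigma_{g+c}^{-1}$ to $C^n$ controlled on $J_C=g$. Since $V^{\otimes n}\sigma_t=(\sigma_t\otimes\sigma_t)V^{\otimes n}$, the state is within $O(\sqrt{\varepsilon_n})$ of
\begin{equation}
\ket{\Phi^{a,a'}}\otimes V^{\otimes n}U_v\ket{\varphi^{w^n}}.
\end{equation}
Bob decodes $v$ from the second factor. The map \eqref{eq:fourier} prepares the first factor for the next block.

\emph{Initialization.} Choose a coset $S_0$ on which the two average errors sum to at most $2\varepsilon_n$. Alice and Bob start from $M^{-1/2}\sum_{t\in S_0}\ket t_{J_A}\ket t_{J_B}$. Alice prepares $\xi_t$ controlled on $J_A$, erases $J_A$ as above, and transmits. Charlie applies the isometry $\sum_{t\in S_0}\sqrt{\Gamma_t}\otimes\ket t_{J_C}$, and both receivers undo $\sigma_t$. This leaves them with $\log M$ ebits, up to error $O(\sqrt{\varepsilon_n})$. A number of repetitions bounded independently of $n$ gives $\Phi^{0,0}$. One further block sends the first offset $a$ to Bob, who subtracts it from $J_B$ to obtain $\Phi^{a,0}$.

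Thus $L$ message blocks use the channel $n(L+O(1))$ times. For fixed $L$ the total error vanishes as $n\to\infty$. Taking $L$ large and $\delta$ small proves the first claim.

The second claim follows from \eqref{eq:old3} and $I(W;B)\ge I(W;C)$. For strictness, fix a positive achievable $R_C$ and apply it to the largest $R_B$ achievable alongside $R_C$ without feedback.
\end{proof}

\subsection{Partially entanglement-assisted capacity of dephasing channels with feedback}

We call a dephasing broadcast channel \emph{deterministic} if $\ket{\psi^x}=\ket{g(x)}$ for a function $g$ with values in an orthonormal basis.

\begin{theorem}\label{thm:EA}
For a dephasing broadcast channel, every pair achievable for partially entanglement-assisted communication with feedback satisfies
\begin{equation}\label{eq:rect}
R_B\le2H(X)-H(C),\qquad R_C\le H(C)
\end{equation}
for some $p(x)$. If the channel is deterministic, all such pairs are achievable, with feedback from Bob alone. Consequently, feedback scales the region of a dephasing channel by at most a factor of two, and the copying channel attains this factor for every $d\ge2$.
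\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:conv}, the quantities $I(M_1;\tilde B)$ and $I(M_2;\tilde C)$ start at zero and can grow only at channel uses. At use $i$ they grow by at most $I(M_1\tilde B;B_i)$ and $I(M_2\tilde C;C_i)$. Let $R_i$ purify $A_i$. Then
\begin{align}
I(M_1\tilde B;B_i)&\le I(R_i;B_i)=H(A_i)+H(B_i)-H(C_i)\le2H(X_i)-H(C_i),\\
I(M_2\tilde C;C_i)&\le H(C_i).
\end{align}
The first inequality is data processing, the second holds because dephasing does not decrease entropy, and the third holds because $\mathcal N_C$ is entanglement-breaking. Both $2H(X)-H(C)=H(X)+H(X|C)$ and $H(C)$ are concave in $p(x)$. Fano's inequality therefore gives \eqref{eq:rect} in the limit.

For a deterministic channel, apply Theorem~\ref{thm:EA-ach} with $W=g(X)$ and $\ket{\varphi^w}=\sum_x\sqrt{p(x|w)}\ket x\ket x$. Then $I(W;B)=I(W;C)=H(C)$ and $I(R;B|W)=2H(X)-2H(C)$, which gives \eqref{eq:rect}.

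Each bound in \eqref{eq:rect} is achievable without feedback when the other rate is zero, so time sharing proves the bound of two. For the copying channel, \eqref{eq:old3} gives the triangle $R_B+R_C\le\log d$, whereas \eqref{eq:rect} gives the square $R_B,R_C\le\log d$.
\end{proof}

\section{Conclusion}\label{sec:end}

Classical feedback can enlarge each of the three capacity regions of a Hadamard broadcast channel, so the analogy with physically degraded classical channels does not extend to this setting. We determined the classical--quantum feedback region for all Hadamard broadcast channels, the classical region for dephasing channels, and the partially entanglement-assisted region for deterministic dephasing channels. For two classical messages over a dephasing channel, the optimal bound on the gain is a factor of two, with or without assistance for Bob. For general Hadamard channels the gain is unbounded.

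We have not determined the classical feedback region of a general Hadamard broadcast channel, and the assisted region remains open even for general dephasing channels. We also give no bound on the dimension of $F$ in Theorems~\ref{thm:CC} and~\ref{thm:CQ}, so these single-letter formulas do not by themselves yield an algorithm. They show that the question of bounding quantum auxiliary systems \cite{BG14,WCDHW26}, which the Hadamard structure avoids in \cite{WDW17}, returns once both receivers can send feedback.

\end{document}
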